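\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Fet}{\mathrm{Fetch}}

\begin{document}
\title{Fair FOV Caching at Any Tile Resolution:\\ The Minimax Regret of VR Edge Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station (BS) can serve a virtual reality (VR) request from its cache only if it stores every tile of the user's field of view (FOV). For this objective, known learning guarantees degrade polynomially as the tiling is refined. This paper determines the true cost. For a cache of $\kappa$ frames of $n\times n$ tiles and $T$ arbitrary requests for convex viewports that are not too thin, the minimax regret is $\Theta\big(\sqrt{\kappa T}\log^{3/4}(e\min\{n,T/\kappa\})\big)$. The rate does not depend on the library size and stays bounded as $n\to\infty$, although the VC dimension diverges. It is attained by a polynomial-time algorithm that fetches at most $\sqrt{\kappa T}+1$ frames in total, and the converse holds already for independent requests. As a consequence, $B$ BSs that exchange one number per request learn caches that are $\epsilon$-optimal for the worst served of $U$ users from $\widetilde O((B\kappa+U)/\epsilon^2)$ requests, at any resolution. We also show that one spare frame suffices for caching whole tiles, that no resolution-free guarantee holds for whole tiles without spare storage, and that finely tiled content of dimension $d\ge3$ has minimax regret $\Theta(\kappa^{1/d}T^{1-1/d})$.
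\end{abstract}

\section{Introduction}
Wireless virtual reality (VR) systems cut $360^\circ$ video into tiles and send each user only the tiles in the current field of view (FOV). Caching tiles at the base station (BS) removes the backhaul delay, but only when the whole FOV is present, because the display waits for its last missing tile. Fine tiles follow the viewport closely and waste little storage. They also multiply the number of caching decisions to be learned. How many requests does a BS need in order to learn a good cache, and how does this number grow with the resolution?

Several lines of work bear on this question. Tharakan and Fischione~\cite{tf25} seek FOV caching that is decentralized, fair in the sense of agnostic federated learning~\cite{mohri19}, and free of prior assumptions on the requests. They state a probably approximately correct (PAC) bound in terms of a Rademacher complexity, for a loss that is a sum over tiles. The related bound of~\cite{tharakan25} contains the regret of the caching policy as a term. Neither quantity is evaluated for FOV requests. In online caching of unrelated files, the minimax regret for $k$ cache slots and $T$ requests is $\Theta(\sqrt{kT})$~\cite{paschos19}, with extensions to additive batches~\cite{salem21} and fetching costs~\cite{mukho21}. When the files are tiles, this bound is vacuous until the BS has seen more requests than it stores tiles. Requests for bundles of files have been studied through competitive ratios~\cite{qin21}.

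This paper determines the minimax regret of whole-FOV caching up to a constant factor, jointly in the horizon, the capacity and the resolution. For frames of $n\times n$ tiles, the factor $n$ in the known bound is replaced by $\log^{3/4}n$, and this factor too stops growing once $n$ exceeds the number of requests per cached frame. The exponent $3/4$ is exact, and adversarial requests cost only a constant factor more than the worst independent ones. The upper bound is attained by a new algorithm, phantom request caching (PRC). Running PRC at every BS then gives a decentralized and fair PAC guarantee in which the number of tiles does not appear. Uniform convergence over all caches cannot give such a guarantee.

The main step is a reduction from an arbitrary request sequence to points placed \emph{uniformly} on one frame, where the matching theorem of Leighton and Shor~\cite{ls89} applies. Several ingredients have precedents. Random playouts are analyzed in~\cite{rss12}, and Poisson perturbations are used in~\cite{hhsy22} against adversaries that are assumed to be smooth. Here nothing of that kind is assumed, and the storage constraint plays the role of smoothness. Han \emph{et al.}~\cite{han20} exploit a different one-sided reward, by chaining, to obtain regret $O(\sqrt T\log T)$ in first-price auctions. Our eviction clock resembles the rent in Landlord~\cite{young02}. The converse adapts Shor's lower bound for up-right matchings~\cite{shor86}, in the form given by Talagrand~\cite{tal21}. The passage from regret to fairness follows~\cite{hjz22}.

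\section{System Model and Problem Formulation}
The library consists of $L$ \emph{frames}, each being one video segment projected onto $Q=[0,1]^2$. A frame is divided into $n\times n$ tiles, where $n\ge2$ is a power of two. A cache $\phi$ stores a fraction $\phi_f\in[0,1]$ of tile $f$, for instance the first layers of a scalable stream. Caches of whole tiles are treated in Section~\ref{sec:comp}. We regard $\phi$ as a function on $L$ copies of $Q$, and write $\|\cdot\|$ for the $L^1$ norm of a function and for the area of a set. Thus $\|\phi\|=n^{-2}\sum_f\phi_f$ is measured in frames. A cache is \emph{feasible} if $\|\phi\|\le\kappa$, where $\kappa\ge1$.

A request names a frame and a viewport $W\subseteq Q$. Its FOV $V$ is the set of tiles of that frame that meet $W$ in positive area. The cache can render the FOV up to the level of its worst tile, so the \emph{hit} is
\begin{equation}\label{eq:hit}
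r_V(\phi)=\min_{f\in V}\phi_f .
\end{equation}

The first problem concerns one BS. In round $t=1,\dots,T$ it holds a feasible cache $\phi^t$ and then receives a request with FOV $V_t$, which may depend on $\phi^1,\dots,\phi^t$. With $r_t=r_{V_t}$ and $\phi^0=0$, its regret and the volume fetched into its cache are
\[
\Reg=\max_{\|\phi\|\le\kappa}\sum_t r_t(\phi)-\sum_t r_t(\phi^t),\qquad
\Fet=\sum_t\|(\phi^t-\phi^{t-1})_+\| .
\]

The second problem concerns $B$ BSs and $U$ users. User $i$ has an unknown distribution $\mathcal D_i$ over pairs consisting of a serving BS $b$ and a request. For feasible caches $\Phi=(\phi_1,\dots,\phi_B)$, its average hit is $H_i(\Phi)=\E_{(b,V)\sim\mathcal D_i}\,r_V(\phi_b)$. Given a nonempty closed convex set $\Lambda$ of probability vectors on the users, the fair caching problem is
\begin{equation}\label{eq:fair}
\theta^*=\max_\Phi\theta(\Phi),\qquad \theta(\Phi)=\min_{w\in\Lambda}\sum_{i=1}^U w_iH_i(\Phi).
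\end{equation}
When $\Lambda$ is the simplex, $\theta$ is the hit of the worst served user. One user per BS gives the fairness criterion of~\cite{tf25}, applied to~\eqref{eq:hit}. In general, users may share a cache and move between BSs. In each round the network may draw a fresh request from a user of its choice.

\section{PRC Algorithm}
PRC values each point of a frame by the gain that one more request for that point would bring. The gain is averaged over a cloud of fictitious requests, which we call phantoms. Three definitions are needed. Throughout, $T\ge\kappa$, logarithms are natural, and
\[
\ell(x)=\log^{3/4}(ex),\qquad x\ge1 .
\]

\begin{defn}[Regular viewport]\label{def:reg}
Fix $\rho\in(0,1/4]$. A viewport is regular if it has area at least $\rho^2$ and is the intersection of $Q$ with a finite union of closed convex subsets of $[-1,2]^2$, each containing a disc of radius $\rho$.
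\end{defn}
This covers rectangles of any orientation, ellipses, and viewports that wrap around the seam. All viewports are assumed regular. Their shapes may vary between requests, and the algorithm does not need to know $\rho$.

\begin{defn}[Cells and penalty]
Let $M=4T/\kappa$, $\eta=M^{-1/2}$ and $\beta=c_0\sqrt M$, where $c_0$ is the universal constant of Lemma~\ref{lem:ls}. Let $\nu\le n$ be the largest power of two with $\nu^2\ell(\nu)^2\le M$, and divide $Q$ into $\nu\times\nu$ cells. The cover of a viewport is the union of the cells that meet it in positive area. For a union of cells $C$, let $\per(C)$ be the length of its boundary in $\mathbb R^2$, and let $\pi(C)=\beta\,\ell(\nu)\per(C)$.
\end{defn}

\begin{defn}[Phantom cache]
Let $N_j(C)$ count the past requests to frame $j$ whose covers lie in $C$. For a finite configuration $Y$ of points in $Q$, let $Y(C)$ count its points in $C$, and set
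\begin{equation}\label{eq:S}
S_j(Y)=\max_C\big\{N_j(C)+Y(C)-M\|C\|-\pi(C)\big\},
\end{equation}
where $C$ ranges over unions of cells. Let $Y_m$ be a Poisson process of intensity $m$ on $Q$. For a clock value $\tau\in[0,M)$, put
\[
\Psi_j=\E S_j(Y_{M-\tau}),\qquad g_j(x)=\E\big[S_j(Y_{M-\tau}+x)-S_j(Y_{M-\tau})\big],\qquad a_j=\min\{1,\eta(\Psi_j-\beta)_+\},
\]
where $Y+x$ is $Y$ with a point added at $x$. The phantom cache $\psi(\tau)$ equals $a_jg_j$ on frame $j$.
\end{defn}

The function $g_j$ takes values in $[0,1]$ and is constant on cells, so $\psi(\tau)$ is a cache. Two facts make it useful. A real request raises $\Psi_j$ by no more than a phantom placed at its worst cached point, that is, by no more than the hit of $g_j$. Withdrawing phantoms lowers $\Psi_j$ at a rate equal to the storage used by $g_j$. The factor $a_j$ switches off frames that have not attracted enough requests, and this removes the dependence on $L$.

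\subsection{Theoretical Guarantees \& Proposed Algorithms}
Algorithm~\ref{alg:prc} holds the phantom cache and withdraws phantoms whenever it does not fit. As a safeguard, it keeps an empty cache for good if $\tau$ ever exceeds $3M/4$. Below, $c>0$ denotes universal constants and $c_\rho$ denotes constants that depend only on $\rho$.

\begin{algorithm}[h]
\caption{PRC at one BS}\label{alg:prc}
\begin{algorithmic}[1]
\State Set $\tau=0$, $\xi=1/(4T^2)$, and $N_j\equiv0$ for all $j$
\For{$t=1,\dots,T$}
\State Let $\phi$ be a Monte Carlo estimate of $\psi(\tau)$, with entries in $[0,1]$, accurate to $\xi$, and zero on unrequested frames
\While{$\|\phi\|>\kappa$}
\State Increase $\tau$ by $\eta/(2\kappa)$ and estimate $\phi$ again
\EndWhile
\State Hold $\phi^t=\phi$, receive a request, and update $N_j$ for its frame
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Minimax regret]\label{thm:main}
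Let $T\ge\kappa\ge1$ and $\delta\in(0,1)$.

(a) Algorithm~\ref{alg:prc} is always feasible. Given the covers of the requests, it runs in time polynomial in $T$ and $\log(1/\delta)$. For any adaptively chosen sequence of at most $T$ requests, with probability at least $1-\delta$,
\[
\Reg\le c_\rho\sqrt{\kappa T}\;\ell\big(\min\{n,T/\kappa\}\big),\qquad \Fet\le\sqrt{\kappa T}+1 .
\]

(b) If $L\ge2\kappa$, there is a distribution on square viewports of side $1/2$ such that, on $T$ independent requests, every algorithm has
\[
\E\,\Reg\ge c\sqrt{\kappa T}\;\ell\big(\min\{n,T/\kappa\}\big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}
Taking $\delta=1/T$ shows that the two parts match in expectation. They still match if the BS pays a constant price for each frame fetched into the cache.
\end{remark}

We now turn to~\eqref{eq:fair}. Algorithm~\ref{alg:fair} directs the sampling toward users who are currently badly served. The requests reaching a BS therefore depend on its own past caches, which is why Theorem~\ref{thm:main}(a) is needed for adaptive sequences. The BSs share a random seed and exchange neither requests nor caches.

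\begin{algorithm}[h]
\caption{Decentralized fair PRC}\label{alg:fair}
\begin{algorithmic}[1]
\State Set $A=\log(3U/\delta)$ and $\gamma=\sqrt{A/(UT)}$, and let $w^1$ maximize entropy over $\Lambda$
\State Each BS runs PRC with failure probability $\delta/(3B+3T)$, restarting with horizons $\lceil\kappa\rceil,2\lceil\kappa\rceil,4\lceil\kappa\rceil,\dots$
\For{$t=1,\dots,T$}
\State Let $\Phi^t$ be the current caches. Draw $i_t\sim w^t$ and $(b_t,V_t)\sim\mathcal D_{i_t}$
\State BS $b_t$ broadcasts $x_t=r_{V_t}(\phi^t_{b_t})$ and passes the request to its copy of PRC
\State Set $\hat x^t_i=x_t\one\{i=i_t\}/(w^t_i+\gamma)$ and $w^{t+1}=\arg\min_{w\in\Lambda}\{\gamma\langle w,\hat x^t\rangle+\mathrm{KL}(w\|w^t)\}$
\EndFor
\State Output $\bar\Phi=T^{-1}\sum_t\Phi^t$, with each BS averaging its own caches
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Resolution-free PAC bound]\label{thm:pac}
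For all $n$, $L$, $\Lambda$ and $\mathcal D_1,\dots,\mathcal D_U$, with probability at least $1-\delta$,
\begin{equation}\label{eq:pac}
\theta^*-\theta(\bar\Phi)\le c_\rho\sqrt{\frac{B\kappa}{T}}\;\ell\Big(1+\frac{T}{B\kappa}\Big)+6\sqrt{\frac{U\log(3U/\delta)}{T}} .
\end{equation}
Conversely, if $\kappa$ is an integer, $L\ge2\kappa$ and $T\ge B\kappa$, then every method that draws $T$ requests has expected gap at least $\frac1{16}\sqrt{B\kappa/T}$ on some instance.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:pac}.
\end{IEEEproof}

\begin{remark}
For fixed $\rho$, a gap of $\epsilon$ is reached after $O\big((B\kappa\log^{3/2}(e/\epsilon)+U\log(3U/\delta))/\epsilon^2\big)$ requests. Up to the logarithm, the first term is what is needed when frames are not tiled at all.
\end{remark}

\section{Comparisons and Extensions}\label{sec:comp}
We compare these guarantees analytically with three standard approaches.
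\begin{itemize}
\item \emph{Gradient ascent.} The hit~\eqref{eq:hit} is concave and has supergradients of unit length. The analysis of~\cite{paschos19} gives regret $n\sqrt{2\kappa T}$, which is informative only for $T>2\kappa n^2$.
\item \emph{Uniform convergence.} Consider the $n/2$ squares of side $1/2$ whose upper right tiles form the antidiagonal of the upper right quadrant. A union of some of them contains none of the others. Hence feasible caches shatter these requests, and distribution-free uniform convergence needs $\Omega(n)$ samples.
\item \emph{Most popular tiles.} Let $\kappa=1$, and let a request be the left or the bottom half of one of four frames, uniformly. The most popular tiles fill the four bottom left quadrants. This cache maximizes the expected number of cached tiles in the FOV, yet its hit is $0$. Storing one frame has hit $1/4$.
\end{itemize}

The next result concerns systems that cannot store a fraction of a tile.

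\begin{theorem}[Whole tiles]\label{thm:int}
(a) Every feasible cache can be rounded to a random cache of whole tiles that always has size at most $\kappa+1$ and has the same expected hit on every request.

(b) Let $\kappa=1$, $L=2$ and $n=2^{T+1}$. Every algorithm that stores whole tiles of total size at most $\kappa$ has worst-case expected regret at least $T/2$, even against whole-tile caches.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:int}.
\end{IEEEproof}

With one spare frame, the regret bound of Theorem~\ref{thm:main} therefore holds in expectation for whole tiles, provided each request is chosen without seeing the current rounding. We do not claim the bound on $\Fet$ for the rounded caches.

Finally, consider volumetric content. Now $Q=[0,1]^d$ has $n^d$ tiles, and Definition~\ref{def:reg} is read with balls, the cube $[-1,2]^d$ and volume $\rho^d$. The plane turns out to be the critical dimension.

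\begin{theorem}[Volumetric content]\label{thm:vol}
Let $d\ge3$, $T\ge\kappa\ge1$ and $L\ge2\kappa$. Up to factors that depend only on $\rho$ and $d$, the minimax expected regret is
\[
\sqrt{\kappa T}\,\min\big\{n,(T/\kappa)^{1/d}\big\}^{d/2-1}.
\]
It is attained in polynomial time by PRC with a different penalty.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:vol}.
\end{IEEEproof}

\section{Conclusion}
This paper determined the cost of learning to cache entire FOVs. For $360^\circ$ video, refining the tiles costs a factor $\log^{3/4}n$ that eventually saturates, and max-min fairness across users and BSs is attainable with no dependence on the resolution. For volumetric content the cost of resolution is polynomial. The results are theoretical. The running time of PRC is a polynomial of high degree, and we have not evaluated it on traces. Open questions include a faster implementation, whether the factor $\ell$ is needed in~\eqref{eq:pac} as it is in the regret, and networks in which several BSs jointly serve one FOV.

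\appendices
\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:upper}
We begin with three lemmas. The first is stated in any dimension $d\ge2$.

\begin{lemma}\label{lem:geo}
Let $W$ be a finite union of regular viewports. Call a closed dyadic cube in $Q$ mixed if it meets both $W$ and $Q\setminus W$. There is $p=p(\rho,d)$ such that, for every $k\ge0$, at most $p\,2^{k(d-1)}$ cubes of side $2^{-k}$ are mixed.
\end{lemma}
\begin{IEEEproof}
Fix a finite $\rho/2$-net of $[-1,2]^d$. Each convex piece of $W$, taken before intersection with $Q$, contains the ball of radius $\rho/2$ about some net point $z$. Let $W_z$ be the union of the pieces assigned to $z$. A mixed cube meets both $W_z$ and its complement for some $z$.

Move $z$ to the origin and put $\lambda=2\sqrt d\,2^{-k}/\rho$. If $\lambda\ge1$, the total number of cubes is bounded in terms of $\rho$ and $d$. Otherwise, let $D$ be the ball of radius $\sqrt d\,2^{-k}$ about the origin. Each piece $G$ of $W_z$ satisfies $D\subseteq\lambda G$, so convexity gives $G+D\subseteq(1+\lambda)G$ and $(1-\lambda)G+D\subseteq G$. The cube therefore lies in $(1+\lambda)W_z\setminus(1-\lambda)W_z$. These two dilates are nested, so their difference has volume at most $3^d[(1+\lambda)^d-(1-\lambda)^d]=O(2^{-k})$. Divide by $2^{-kd}$ and sum over $z$.
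\end{IEEEproof}

Let $C$ be the cover of such a union $W$. A cell of $C$ that is not contained in $W$ is mixed. If a cell of $C$ shares a side with a cell outside $C$, one of the two is mixed. Consequently
\begin{equation}\label{eq:geo}
\|C\|\le\|W\|+p/\nu,\qquad\text{and, for } d=2,\quad \per(C)\le4p+4 .
\end{equation}

\begin{lemma}\label{lem:ls}
There is a universal $c_0$ such that, whenever $M\ge\nu^2\ell(\nu)^2$,
\[
\E\max_C\big\{Y_M(C)-M\|C\|-c_0\sqrt M\,\ell(\nu)\per(C)\big\}\le c_0\sqrt M .
\]
\end{lemma}
\begin{IEEEproof}
We use the Leighton--Shor theorem~\cite{ls89} in the form of~\cite[Thm.~1.1]{gts15}. For $k\ge2$, with probability at least $1-c_1/k$, the empirical measure of $k$ uniform points in $Q$ can be transported to the uniform measure while moving no mass farther than $c_1k^{-1/2}\log^{3/4}k$.

Suppose first that $M\le\nu^4$. The maximum is at most $k=Y_M(Q)$, which settles the case $M<4$. For $M\ge4$, let $\mathcal E$ be the event that $M/2\le k\le2M$ and the transport exists. By Chebyshev's inequality, $\Pr(\mathcal E^c)\le c/M$. On $\mathcal E$ we have $\log k\le4\log(e\nu)$, so mass moves at most $s=c_2\ell(\nu)/\sqrt M\le c_2/\nu$. Hence $Y_M(C)/k$ is at most the area of the $s$-neighborhood of $C$. The boundary of $C$ consists of $\nu\per(C)$ segments of length $1/\nu$, so
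\[
Y_M(C)\le k\|C\|+k\nu\per(C)\,(2s/\nu+4s^2)\le k\|C\|+c_3\sqrt M\,\ell(\nu)\per(C).
\]
With $c_3$ in place of $c_0$, the maximum is thus at most $|k-M|$ on $\mathcal E$. Its expectation is at most $\sqrt M+(\E k^2\cdot\Pr(\mathcal E^c))^{1/2}\le c\sqrt M$.

Now let $M>\nu^4$, and let $\zeta_e$ be the count in cell $e$, standardized to mean $0$ and variance $1$. The maximum divided by $\sqrt M$ equals
\[
\max_C\Big\{\nu^{-1}\sum_{e\subseteq C}\zeta_e-c_3\ell(\nu)\per(C)\Big\}.
\]
A standardized Poisson variable of parameter $\mu$ is within Wasserstein-1 distance $\mu^{-1/2}$ of a standard Gaussian~\cite{pstu10}. So each $\zeta_e$ can be coupled, independently over cells and with expected error at most $2/\nu$, to its counterpart for intensity $\nu^4$. This changes the expectation of the last display by at most $2$. The first case applies to intensity $\nu^4$, since $\ell(\nu)\le\nu$. Any sufficiently large $c_0$ now works.
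\end{IEEEproof}

\begin{lemma}\label{lem:mono}
Every entry of $\psi(\tau)$ is nonincreasing in $\tau$. Recording a request does not decrease $\Psi_j$ or any value $g_j(x)$.
\end{lemma}
\begin{IEEEproof}
A phantom acts in~\eqref{eq:S} as a request whose cover is one cell. The objective $o(C)$ in~\eqref{eq:S} is supermodular, because each $\one\{G\subseteq C\}$ is supermodular, area is modular, and $\pi$ is submodular. Let $S^G$ denote the maximum after a request with cover $G$ is added. If $C$ and $C'$ attain $S^G$ and $S^{G'}$, then
\[
S^{G,G'}+S\ge o(C\cup C')+\one\{G\subseteq C\}+\one\{G'\subseteq C'\}+o(C\cap C')\ge S^G+S^{G'} .
\]
So both $S_j$ and its increments are nondecreasing when real requests or phantoms are added. The processes $Y_m$ can be coupled to increase with $m$, and the claims follow.
\end{IEEEproof}

Differentiating the Poisson weights gives, for any $F$ that grows at most linearly in the number of points,
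\begin{equation}\label{eq:diff}
\frac{d}{dm}\E F(Y_m)=\int_Q\E[F(Y_m+x)-F(Y_m)]\,dx=\frac1m\E\big[F(Y_m)(Y_m(Q)-m)\big].
\end{equation}
In particular, $d\Psi_j/d\tau=-\|g_j\|$. By Lemma~\ref{lem:ls}, an unrequested frame has $\Psi_j\le\beta$, and hence $a_j=0$, for every $\tau$.

\emph{Step 1: computation.} The maximization~\eqref{eq:S} is a submodular minimization over $\nu^2\le4T$ cells, and in fact a minimum cut. At most $T$ frames are requested, and the clock takes $O(T^{3/2})$ steps. The increments defining $g_j$ lie in $[0,1]$, and $0\le S_j(Y)-S_j(\emptyset)\le Y(Q)$. All variances are therefore $O(T^2)$. Medians of means of polynomially many fresh samples make all estimates $\xi$-accurate with probability at least $1-\delta$. We work on this event from now on. Each estimate is then within $T\xi=1/(4T)$ of $\psi(\tau)$ in norm. Let $\psi^t$ be the phantom cache of which $\phi^t$ is the estimate.

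\emph{Step 2: an upper bound on a potential.} Define
\[
h(z)=\max_{a\in[0,1]}\Big\{a(z-\beta)-\frac{a^2}{2\eta}\Big\},\qquad Z=\kappa\tau+\sum_jh(\Psi_j).
\]
Then $h\ge0$, $h'(\Psi_j)=a_j$, and $h'$ is $\eta$-Lipschitz. Initially $Z=0$.

Suppose request $t$ is for frame $j$ and has cover $G$. For each point $x$ of its FOV, $\one\{G\subseteq C\}\le\one\{x\in C\}$. Recording the request thus raises $\Psi_j$ by at most $\min_{V_t}g_j\le1$. It raises $Z$ by at most
\[
a_j\min_{V_t}g_j+\eta/2=r_t(\psi^t)+\eta/2 .
\]
While the clock advances, $dZ/d\tau=\kappa-\|\psi(\tau)\|$. The last clock step of a round raises $Z$ by at most $\kappa\cdot\eta/(2\kappa)=\eta/2$. After any other step the estimate is still infeasible, so Lemma~\ref{lem:mono} gives $\|\psi(\tau)\|\ge\kappa-1/(4T)$ throughout that step. All such steps together raise $Z$ by at most $M/(4T)\le1$. After every request and every clock step, therefore,
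\begin{equation}\label{eq:Zup}
Z\le\sum_tr_t(\psi^t)+\eta T+1\le 5T/2,
\end{equation}
where the sum is over the requests so far and we used $\eta\le1/2$. Since $Z\ge\kappa\tau$, this gives $\tau\le5M/8$. A clock step has length at most $M/16$, so by induction the safeguard is never triggered.

\emph{Step 3: a lower bound on the final potential.} Fix a feasible $\phi$, with restriction $\phi^{(j)}$ to frame $j$. Let $\alpha_j$ be the largest hit of $\phi$ on a request to frame $j$, or $0$ if there is none. Viewports have area at least $\rho^2$, so $\sum_j\alpha_j\le\kappa/\rho^2$.

For $0\le u<\alpha_j$, let $I_j(u)$ be the set of requests $t$ to frame $j$ with $r_t(\phi)>u$, and let $C$ be the union of their covers. Their viewports lie in $\{\phi^{(j)}>u\}$ up to null sets, and if $\nu=n$ so does $C$. We use this $C$ in~\eqref{eq:S}. Since $\E Y_{M-\tau}(C)=(M-\tau)\|C\|$, \eqref{eq:geo} gives
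\[
\Psi_j\ge|I_j(u)|-\tau\|\{\phi^{(j)}>u\}\|-\Pi,\qquad \Pi=\pi_{\max}+\frac{pM}{\nu}\one\{\nu<n\}.
\]
Here $\pi_{\max}\le(4p+4)\beta\ell(\nu)$ is the largest penalty of a cover of a finite union of regular viewports. Integrating over $u\in[0,\alpha_j)$ yields
\[
\alpha_j\Psi_j\ge\sum_{t\text{ to frame }j}r_t(\phi)-\tau\|\phi^{(j)}\|-\alpha_j\Pi .
\]
Take $a=\alpha_j$ in the definition of $h$ and sum over $j$. The term $\kappa\tau$ pays for $\tau\|\phi\|$, which leaves
\begin{equation}\label{eq:Zlow}
Z\ge\sum_tr_t(\phi)-\frac{\kappa}{\rho^2}\Big(\Pi+\beta+\frac1{2\eta}\Big).
\end{equation}

\emph{Step 4: regret.} We combine~\eqref{eq:Zup} and~\eqref{eq:Zlow} with $r_t(\psi^t)\le r_t(\phi^t)+\xi$ and $\eta T=\kappa\sqrt M/4$, and obtain
\begin{equation}\label{eq:general}
\Reg\le c_\rho\,\kappa\big(\Pi+\beta+\sqrt M\big).
\end{equation}
If $\nu<n$, the maximality of $\nu$ gives $\sqrt M<2\nu\ell(2\nu)\le4\nu\ell(\nu)$, and so $M/\nu\le4\sqrt M\ell(\nu)$. Thus $\Reg\le c_\rho\kappa\sqrt M\ell(\nu)$. The stated bound follows because $\kappa\sqrt M=2\sqrt{\kappa T}$ and $\nu\le2\min\{n,T/\kappa\}$.

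\emph{Step 5: fetching.} By Lemma~\ref{lem:mono}, clock steps only decrease $\psi$. A request to frame $j$ raises $a_j$ by at most $\eta$, and changes $g_j$ to some $g_j^+\ge g_j$. Let $F(Y)\in[0,1]$ be the resulting increase of $S_j(Y)$, and let $m=M-\tau\ge M/4$. By~\eqref{eq:diff},
\[
\|g_j^+-g_j\|=\frac{d}{dm}\E F(Y_m)=\frac1m\E\big[(F(Y_m)-\tfrac12)(Y_m(Q)-m)\big]\le\frac1{2\sqrt m}\le\eta .
\]
Hence $\|(\psi^{t+1}-\psi^t)_+\|\le2\eta$. Since $\psi^1=0$, we get $\Fet\le2\eta T+2T^2\xi\le\sqrt{\kappa T}+1$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}
Steps 1 and 2 are written for any $d\ge2$, with constants that may depend on $d$. We use an elementary fact. If $X$ is binomial with success probability at most $1/2$ and mean $\mu\ge\mu_0>0$, then
\begin{equation}\label{eq:binom}
\Pr(X-\mu\ge c_4\sqrt\mu)\ge c_4
\end{equation}
for some $c_4=c_4(\mu_0)>0$. Indeed, the variance $v$ lies in $[\mu/2,\mu]$ and the fourth central moment is at most $3v^2+v$. H\"older's inequality bounds $\E(X-\mu)_+=\frac12\E|X-\mu|$ below by a multiple of $\sqrt\mu$, and the Paley--Zygmund inequality gives~\eqref{eq:binom}.

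\emph{Step 1: the requests.} Let $J=\lceil2\kappa\rceil\le3\kappa$. Divide $Q$ into $2^d$ cubes of side $1/2$, and let $O=[1/2,1]^d$. In round $t$, choose a tile $f_t$ uniformly from the first $J$ frames. If $f_t\subseteq O$, request the cube of side $1/2$ that has the same top corner as $f_t$. Otherwise request the one of the $2^d$ cubes that contains $f_t$. Since $f_t\in V_t$, every algorithm has expected total hit at most $\kappa T/J$.

A \emph{staircase} is the union of $Q\setminus O$ with a set of tiles of $O$ that is closed under decreasing coordinates. A staircase that contains $f_t$ contains $V_t$. For a set of tiles $C$, define its surplus in frame $j$ as
\[
X_j(C)=\#\{t: f_t\subseteq C\text{ in frame }j\}-(T/J)\|C\| .
\]
Let $C_j$ be a staircase of largest surplus in frame $j$. Then $\sum_jX_j(C_j)\ge\sum_jX_j(Q)=0$. Store the fraction $\alpha=\kappa/\sum_j\|C_j\|\in[1/3,2/3]$ of every $C_j$. This cache is feasible, and its total hit is at least $\kappa T/J+\alpha\sum_jX_j(C_j)$. Therefore
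\begin{equation}\label{eq:red}
\E\,\Reg\ge\frac J3\,\E\max_{\text{staircases }C}X_1(C).
\end{equation}

\emph{Step 2: one scale.} Let $q$ be the largest power of two with $q\le n/2$ and $q^d\le T/\kappa$. Divide $O$ into $q^d$ cubes, indexed by $\{1,\dots,q\}^d$. At least $q^{d-1}/d$ of them have the same index sum. Any subset of these, together with $Q\setminus O$ and all cubes of smaller index sum, is a staircase. Each cube has mean count $T/(J(2q)^d)\ge2^{-d}/3$. Choosing the cubes of positive surplus and using~\eqref{eq:binom} and~\eqref{eq:red}, we obtain
\begin{equation}\label{eq:one}
\E\,\Reg\ge c\sqrt{\kappa T}\,q^{d/2-1}.
\end{equation}

\emph{Step 3: many scales in the plane.} Let $d=2$. Rescale $O$ to the unit square. It has $n'=n/2$ tiles per side and mean count $m=T/(4J)$. Take $c_4$ for $\mu_0=1$, and fix an even integer $K\ge\max\{256,12/c_4^2\}$. Let $R$ be the largest integer with $K^{4R}\le\min\{n',m\}$. If $R<1$, then $\min\{n,T/\kappa\}$ is bounded and~\eqref{eq:one} suffices. Otherwise $R\ge c\log(e\min\{n,T/\kappa\})$. Put $s=1/(8\sqrt R)$.

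A decreasing curve $\Gamma$ defines the staircase $C(\Gamma)$ whose tiles in $O$ are those with centers on or below $\Gamma$. We start from $\Gamma_0(x)=3/4-x/2$. At level $i=1,\dots,R$, divide $[0,1]$ into $K^i$ equal intervals. The curve $\Gamma_{i-1}$ is linear on each of them. Call an interval $I$ \emph{active} if $|\Gamma_{i-1}'+1/2|\le1/4$ on $I$. Its \emph{tent} is the function that vanishes outside $I$ and has slopes $s$ and $-s$ on the two halves of $I$. Let $G_I$ be the set of tiles that join $C(\Gamma_{i-1})$ when this tent is added. These sets are disjoint for different $I$. With $\mu_i=msK^{-2i}/32$, we obtain $\Gamma_i$ by adding the tents of those active intervals for which
\begin{equation}\label{eq:succ}
X_1(G_I)\ge c_4\sqrt{\mu_i}.
\end{equation}

Three facts hold whichever active tents were chosen. First, all slopes stay within $3/8$ of $-1/2$, so every curve decreases from $3/4$ to $1/4$. Second, the derivatives of distinct tents are orthogonal in $L^2$. Hence $\int(\Gamma_{i-1}'+1/2)^2\le Rs^2=1/64$, and at least three quarters of the intervals are active. Third, the tent has height at least $s|I|/4$ over the middle half of $I$, and $n's|I|\ge8$. So $G_I$ contains at least $(n'|I|/4)(n's|I|/8)$ tiles, and its mean count is at least $\mu_i\ge1$.

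The curve $\Gamma_{i-1}$ depends on the requests, so we take a union bound over its possible values. Fix one value and $K^i/2$ of its active intervals. By~\eqref{eq:binom}, each satisfies~\eqref{eq:succ} with probability at least $c_4$. The indicators of these events are increasing functions of disjoint multinomial counts. They are therefore negatively associated, and Hoeffding's inequality applies~\cite{dr98}. Fewer than $c_4K^i/4$ of the events occur with probability at most $\exp(-c_4^2K^i/4)\le\exp(-3K^{i-1})$. There are at most $2^{K+\dots+K^{i-1}}\le\exp(2K^{i-1})$ possible curves. So at least $c_4K^i/4$ tents are added at level $i$ with probability at least $1/2$. Added tents never reduce the surplus, and thus
\[
\E\big[X_1(C(\Gamma_i))-X_1(C(\Gamma_{i-1}))\big]\ge\tfrac18c_4^2K^i\sqrt{\mu_i}=c\sqrt{ms}.
\]
Since $\E X_1(C(\Gamma_0))=0$, summing over the levels gives $\E X_1(C(\Gamma_R))\ge c\sqrt m\,R^{3/4}$. Substituting this into~\eqref{eq:red} completes the proof. \hfill$\blacksquare$

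\section{Proof of Theorem~\ref{thm:pac}}\label{app:pac}
We may assume $T\ge UA$, since otherwise~\eqref{eq:pac} is trivial. At most $B+T$ runs of PRC are started, so they all succeed with probability at least $1-\delta/3$. Suppose BS $b$ receives $T_b$ requests. Summing Theorem~\ref{thm:main}(a) over its runs bounds its regret by $c_\rho\sqrt{\kappa T_b}\,\ell(1+T_b/\kappa)$. When $T_b\le\lceil\kappa\rceil$, this follows instead from the trivial bound $T_b$.

Put $y_b=BT_b/T$, so that $\sum_by_b=B$. We have $\ell(1+yz)\le(1+\sqrt y)\,\ell(1+z)$ and $\sum_b(\sqrt{y_b}+y_b)\le2B$. The total regret is therefore at most
\[
\mathcal R=c_\rho\sqrt{B\kappa T}\;\ell\big(1+T/(B\kappa)\big).
\]
Let $\Phi^*$ attain $\theta^*$. Its hit in round $t$ has conditional mean $\sum_iw_i^tH_i(\Phi^*)\ge\theta^*$. By the Azuma--Hoeffding inequality, outside a further event of probability $\delta/3$,
\begin{equation}\label{eq:low}
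\sum_tx_t\ge T\theta^*-\sqrt{TA}-\mathcal R .
\end{equation}

For the reverse direction we use the implicit exploration argument of Neu~\cite{neu15}. For $i=i_t$ and $z=\gamma x_t/w_i^t$, we have $\gamma\hat x_i^t\le z/(1+z)\le\log(1+z)$. Hence, for every $i$, the conditional mean of $\exp(\gamma\hat x^t_i)$ is at most $1+\gamma H_i(\Phi^t)$. By Markov's inequality and the concavity of $H_i$, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:ix}
\sum_t\hat x_i^t\le\sum_tH_i(\Phi^t)+A/\gamma\le TH_i(\bar\Phi)+A/\gamma\qquad\text{for all } i.
\end{equation}
Entropic mirror descent with nonnegative losses satisfies, for all $w\in\Lambda$~\cite{orabona},
\[
\sum_t\langle w^t-w,\hat x^t\rangle\le\frac{\log U}{\gamma}+\frac\gamma2\sum_{t,i}w_i^t(\hat x_i^t)^2 .
\]
Moreover, $w_i^t\hat x_i^t\le1$ and $x_t=\langle w^t,\hat x^t\rangle+\gamma\sum_i\hat x_i^t$. Taking the $w$ that attains $\theta(\bar\Phi)$ and applying~\eqref{eq:ix}, we get
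\[
\sum_tx_t\le T\theta(\bar\Phi)+2A/\gamma+\tfrac32(\gamma UT+UA)\le T\theta(\bar\Phi)+5\sqrt{UTA}.
\]
Together with~\eqref{eq:low}, this proves~\eqref{eq:pac}.

The converse is an application of Assouad's method. Let $\epsilon=\frac14\sqrt{B\kappa/T}$, and draw independent uniform signs $\sigma_{b,k}$. All users have the same distribution. It picks a BS $b$ and one of $\kappa$ disjoint pairs of frames $k$ uniformly. It requests the whole first frame of the pair with probability $(1+\epsilon\sigma_{b,k})/2$, and the whole second frame otherwise. Then $\theta^*\ge(1+\epsilon)/2$. Let $z_{b,k}\in[-1,1]$ be the hit of the output on the first frame minus its hit on the second. Feasibility gives
\[
\theta\le\frac12+\frac{\epsilon}{2B\kappa}\sum_{b,k}\sigma_{b,k}z_{b,k}.
\]
Flipping one sign changes the law of the $T$ requests by a KL divergence of at most $\frac83\epsilon^2T/(B\kappa)=\frac16$. Pinsker's inequality gives $\E\,\sigma_{b,k}z_{b,k}\le1/2$, so the expected gap is at least $\epsilon/4$. \hfill$\blacksquare$

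\section{Proof of Theorem~\ref{thm:int}}\label{app:int}
(a) In frame $j$, store the tiles with $\phi_f>u_j$, where $u_j$ is uniform on $[0,1)$. An FOV $V$ is then stored with probability $r_V(\phi)$, and the expected total size is $\|\phi\|$. This holds however the $u_j$ are coupled, and we use the standard antithetic coupling.

Suppose the total size of the first $j-1$ frames takes values in an interval of length $1$. Couple $u_j$ so that this total is a nondecreasing function of $u_j$. The size of frame $j$ is a nonincreasing function of $u_j$ with values in $[0,1]$. Between any two values of $u_j$, the two terms move in opposite directions, each by at most $1$. Their sum therefore again takes values in an interval of length $1$. By induction, the total never exceeds its mean by more than $1$.

(b) For $z\in\{n/4,\dots,3n/4-1\}$, consider the cache that stores the leftmost $z$ columns of frame 1 and the leftmost $n-z$ columns of frame 2. There are $2^T$ such caches. In each round, split the remaining values of $z$ into halves $\{z\le z_0\}$ and $\{z>z_0\}$, and toss a fair coin. On heads, request the leftmost $z_0+1$ columns of frame 1 and keep the upper half. On tails, request the leftmost $n-z_0$ columns of frame 2 and keep the lower half. These strips are regular, as they can be extended to the left of $Q$.

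The two possible requests have total size $1+1/n$, so a feasible whole-tile cache serves at most one of them. The expected total hit of the algorithm is at most $T/2$, while the last remaining $z$ serves all $T$ requests. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:vol}}\label{app:vol}
Write $n_*=\min\{n,(T/\kappa)^{1/d}\}$. The lower bound is~\eqref{eq:one}, because $q\ge n_*/2$.

For the upper bound, let $\nu\le n$ be the largest power of two with $\nu^d\le M$. For $0\le k\le\log_2\nu$, put $\sigma_k=(M2^{-kd})^{1/2}\ge1$. Say that $C$ \emph{splits} a dyadic cube if it contains some but not all of its cells, and let $s_k(C)$ count the split cubes of side $2^{-k}$. We use
\[
\pi(C)=2^{d+2}\sum_k\sigma_ks_k(C),\qquad\beta=2\sqrt M .
\]
This penalty is a hypergraph cut function, so it is submodular. The derivation of~\eqref{eq:general} and of the running time used only this property of $\pi$ and the inequality
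\begin{equation}\label{eq:adm}
\E\max_C\{Y_M(C)-M\|C\|-\pi(C)\}\le\beta .
\end{equation}
It holds in dimension $d$ with $\rho^d$ in place of $\rho^2$.

To prove~\eqref{eq:adm}, partition $C$ into maximal dyadic cubes, and let $C_i$ be the union of those of side $2^{-i}$. The set $C_0$ is $\emptyset$ or $Q$, and it contributes at most $\sqrt M$ in expectation. For $i\ge1$, let $v_i=\sum_{k<i}s_k(C)$. The set $C_i$ is determined by listing, in breadth-first order, whether each child of each of these $v_i$ cubes is empty, full or split. So at most $3^{2^dv}$ sets $C_i$ arise with $v_i=v$. Each of them has $M\|C_i\|\le2^dv\sigma_i^2$. Since $e^x-1-x\le x^2$ on $[0,1]$, each satisfies
\[
\E\exp\big((Y_M(C_i)-M\|C_i\|)/\sigma_i\big)\le\exp(2^dv).
\]
Jensen's inequality now gives
\[
\E\max_C\big\{Y_M(C_i)-M\|C_i\|-2^{d+2}\sigma_iv_i\big\}\le\sigma_i\log\sum_{v\ge0}(3e^{-3})^{2^dv}\le\sigma_i .
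\]
Because $\sum_{i>k}\sigma_i\le\sigma_k$, we have $2^{d+2}\sum_{i\ge1}\sigma_iv_i\le\pi(C)$ and $\sum_{i\ge1}\sigma_i\le\sqrt M$. Summing over $i$ proves~\eqref{eq:adm}.

A cube that is split by the cover of $W$ is mixed. By Lemma~\ref{lem:geo}, and since $d\ge3$,
\[
\pi_{\max}\le2^{d+2}p\sqrt M\sum_{k\le\log_2\nu}2^{k(d/2-1)}=O\big(\sqrt M\,\nu^{d/2-1}\big).
\]
If $\nu<n$, then $M<(2\nu)^d$, and so $M/\nu=O(\sqrt M\,\nu^{d/2-1})$ as well. Since $\nu\le2n_*$, \eqref{eq:general} gives $\Reg=O(\sqrt{\kappa T}\,n_*^{d/2-1})$ with probability at least $1-\delta$. Taking $\delta=1/T$ completes the proof. \hfill$\blacksquare$

\end{document}
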